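\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{A Short Stability Proof for Bilinear Koopman Tube MPC using a Fixed Cost Decrement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the closed-loop guarantees stated by de Jong and Lazar for contraction-based tube model predictive control (MPC) with bilinear Koopman models: constraint satisfaction, recursive feasibility and input-to-state stability (ISS). Their controller may move the nominal state within a ball of positive radius. We observe that, as a result, at every step the optimal cost either drops by a fixed amount or becomes zero. The nominal state therefore equals the reference after a bounded number of steps, and ISS follows without comparison-function bounds on the value function, a comparison lemma or Lipschitz continuity of the lifting. We assume a robust contraction metric, a matching constraint tightening, compact sets of inputs and initial states, a positive definite state weight, and terminal conditions that include the bilinear term of the reference input. The last two conditions are used in the original proof but are missing from its printed hypotheses, and two examples show that the theorem is false without them.
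\end{abstract}

\section{Introduction}
Model predictive control (MPC) enforces constraints by optimizing over the predictions of a model \cite{mayne2000}. When the model is inexact, tube MPC plans a nominal trajectory under tightened constraints and adds a feedback that holds the plant near this trajectory \cite{mayne2005}. For nonlinear dynamics, such a feedback can be obtained from a control contraction metric \cite{manchester2017,sasfi2023}. De Jong and Lazar \cite{source} apply this construction to bilinear Koopman models learned from data. Their main theorem \cite[Thm.~4]{source} states that the nominal state converges to the reference and that the true closed loop is input-to-state stable (ISS) with respect to a disturbance mismatch.

Their proof has two parts. The first bounds the tracking error through an energy inequality, a lemma that converts energies into Euclidean distances, and a containment result from \cite{sasfi2023}. The second treats the optimal cost as a Lyapunov function. It takes a comparison-function upper bound on this cost from \cite{mayne2000}, obtains a $\mathcal{KL}$ estimate by the comparison arguments of \cite{jiang2001}, and returns to the original coordinates through a Lipschitz constant of the lifting.

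This paper replaces the second part by counting steps. The controller may place the nominal state anywhere within a distance $\bar w>0$ of its previous prediction. If the current stage cost is below a threshold $\eta$, then the reference itself is within this distance, and the next optimal cost is zero. Otherwise, shifting the current plan saves at least $\eta$. The optimal costs thus satisfy
\[
V_{k+1}\le\max\{V_k-\eta,0\}.
\]
The contributions are the following.
\begin{itemize}
\item[\textbf{(C1)}] We prove the conclusions of \cite[Thms.~2--4]{source} from first principles, for all feasible initial states in a compact set and a compact input set. Convergence of the nominal state is strengthened to equality after a bounded number of steps, and the lifting need only be continuous.
\item[\textbf{(C2)}] We show that two printed hypotheses of \cite{source} must be read in the form in which its proof uses them. The state weight must be positive definite, and the terminal conditions must include the bilinear term of the reference input. Our results assume these forms, and positive tightening constants as in \cite{sasfi2023}; see Remark~\ref{rem:hypotheses}.
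\end{itemize}

\emph{Related work:} The closest later result is \cite[Thm.~4]{followup}, by the authors of \cite{source}. It proves ISS for a different controller, whose nominal state is selected on a curve ending at the measured state, and it also works with comparison-function bounds \cite[Lem.~3]{followup}. Higuchi and Sato \cite{higuchi2026} prove convergence to a neighborhood of the target for a third scheme. Our tracking bound, Theorem~\ref{thm:tube}, condenses known arguments: the first-exit argument of \cite[Prop.~5]{sasfi2023} and the path propagation of \cite[Thm.~1]{source}, which is credited there to its reference~[19]. The smaller gain obtained by iterating squared distances appears in \cite{followup}. Counting cost decrements to reach a target set is classical in dual-mode MPC \cite{michalska1993,scokaert1999}; see also \cite{anderson2018}. That a free nominal state can make the optimal cost vanish near the target is known from \cite{mayne2005}. The step taken here is to apply these two ideas to the initial-state constraint of \cite{source}, where they replace the Lyapunov analysis.

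Section~\ref{sec:prelim} introduces the model and the contraction certificate. Section~\ref{sec:mpc} states the MPC problem and proves the guarantees. Section~\ref{sec:examples} contains the two examples, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notations and basic definitions}
We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, $\|a\|_P^2:=a^\top Pa$, and $\col(\cdot)$ for stacked vectors. For a sequence of vectors $e_j$, let $\bar e_k:=\max_{0\le j<k}\|e_j\|$, with $\bar e_0:=0$. This is the quantity $\|\mathbf e_{[0,k-1]}\|_\infty$ of \cite{source}. The symbol $\mathbf 1_{k<T}$ equals one if $k<T$ and zero otherwise. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning \cite{jiang2001}.

\section{Preliminaries on Bilinear Koopman Models and Contraction Metrics}
\label{sec:prelim}
This section fixes the setting of \cite{source}. The plant is $x_{k+1}=f(x_k,u_k)$, with $x_0$ in a compact set $\mathbb X\subset\mathbb R^{n_x}$. The lifted state is $z_k:=\bar\phi(x_k)\in\mathbb R^{n_z}$, where $\bar\phi$ is continuous and the first $n_x$ components of $\bar\phi(x)$ equal $x$. The bilinear model and its Jacobians are
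\begin{align*}
F(z,u)&:=Az+B_0u+\textstyle\sum_{i=1}^{n_u}[u]_iB_iz,\\
\mathcal A(u)&:=A+\textstyle\sum_{i=1}^{n_u}[u]_iB_i,\\
\mathcal B(z)&:=B_0+\begin{bmatrix}B_1z&\cdots&B_{n_u}z\end{bmatrix}.
\end{align*}
The constraint set is
\[
\mathbb Z\times\mathbb U=\{(z,u)\mid h_j(z,u)\le0,\ j=1,\dots,n_h\},
\]
where $\mathbb U$ is compact and each $h_j$ is a $C^1$ function of $z$ alone or of $u$ alone. Let $\mathbb W:=\{w\mid\|w\|\le\bar w\}$ with $\bar w>0$. The modeling error
\[
w_k^s:=z_{k+1}-F(z_k,u_k)
\]
is assumed to lie in $\mathbb W$ whenever $(z_k,u_k)\in\mathbb Z\times\mathbb U$.

\begin{assumption}\label{as:rccm}
There are a smooth positive definite matrix function $M$ and a continuous gain $K$ on $\mathbb R^{n_z}$, and constants $\alpha\in(0,1)$ and $\nu,\alpha_1>0$, such that $M(z)\succeq\alpha_1I$ and
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
M(z^+)^{-1}&A_{\rm cl}M(z)^{-1}&I\\
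M(z)^{-1}A_{\rm cl}^\top&(1-\alpha)M(z)^{-1}&0\\
I&0&\nu I
\end{bmatrix}\succeq0
\end{equation}
for all $(z,u,w)\in\mathbb Z\times\mathbb U\times\mathbb W$, where $z^+:=F(z,u)+w$ and $A_{\rm cl}:=\mathcal A(u)+\mathcal B(z)K(z)$.
\end{assumption}

For vectors $a$ and $e$, put $b:=A_{\rm cl}a+e$. At the vector $\col(-M(z^+)b,M(z)a,e)$, the quadratic form in \eqref{eq:lmi} has the value $-\|b\|_{M(z^+)}^2+(1-\alpha)\|a\|_{M(z)}^2+\nu\|e\|^2$. Hence
\begin{equation}\label{eq:diss}
\|A_{\rm cl}a+e\|_{M(z^+)}^2\le(1-\alpha)\|a\|_{M(z)}^2+\nu\|e\|^2.
\end{equation}

Given a nominal pair $(\bar z_k,\bar u_k)$, let $\gamma_k:[0,1]\to\mathbb R^{n_z}$ be a shortest path from $\bar z_k$ to $z_k$ in the metric $M$. As in \cite{source}, its existence is part of the definition of the controller. It is parameterized with constant speed, so that $\|\gamma_k'(s)\|_{M(\gamma_k(s))}$ equals its length $d_k$. The applied input is
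\begin{equation}\label{eq:feedback}
u_k:=v_k(1),\quad v_k(s):=\bar u_k+\int_0^sK(\gamma_k(t))\gamma_k'(t)\,dt.
\end{equation}

\section{Robust MPC Scheme and Theoretical Guarantees}
\label{sec:mpc}
This section states the controller of \cite{source} and proves its three guarantees. The proofs use no cited results.

\subsection{Robust MPC problem}
The tightened set $\bar{\mathbb Z}\times\bar{\mathbb U}$ is given by $h_j+c_j\delta_{\max}\le0$ for all $j$. Here
\[
\delta_{\max}:=\frac{2\bar w\sqrt\nu}{1-\sqrt{1-\alpha}},
\]
and the constants $c_j>0$ satisfy
\begin{equation}\label{eq:cj}
\Big\|\Big(\frac{\partial h_j}{\partial z}+\frac{\partial h_j}{\partial u}K(z)\Big)M(z)^{-1/2}\Big\|\le c_j
\quad\text{on }\mathbb Z\times\mathbb U.
\end{equation}
The reference consists of $r^z=\bar\phi(r^x)$ and $r^u$, with $F(r^z,r^u)=r^z$. For $P,Q,R\succ0$, the stage and terminal costs are
\begin{align*}
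\ell(z,u)&:=\|z-r^z\|_Q^2+\|u-r^u\|_R^2,\\
\ell_N(z)&:=\|z-r^z\|_P^2.
\end{align*}
Let $\mathbb Z_T\subseteq\bar{\mathbb Z}$ be a compact terminal set with $r^z$ in its interior. A \emph{plan of length $m\ge0$} consists of pairs $(\zeta_i,\mu_i)\in\bar{\mathbb Z}\times\bar{\mathbb U}$, $0\le i<m$, and a final state $\zeta_m\in\mathbb Z_T$, with $\zeta_{i+1}=F(\zeta_i,\mu_i)$. Its cost is $\sum_{i<m}\ell(\zeta_i,\mu_i)+\ell_N(\zeta_m)$. In particular, each point of $\mathbb Z_T$ is a plan of length zero. Fix a horizon $N\ge1$.

\begin{problem}[Robust MPC at time $k$]\label{prob:mpc}
Minimize the cost over all plans of length $N$ that satisfy
\begin{equation}\label{eq:init}
\begin{aligned}
&\zeta_0=z_0&&\text{if }k=0,\\
&\|\zeta_0-F(\bar z_{k-1},\bar u_{k-1})\|\le\bar w&&\text{if }k\ge1.
\end{aligned}
\end{equation}
\end{problem}
The feasible set is compact, so a feasible problem has a minimizer. Let $V_k$ be the optimal cost, and let $(\bar z_k,\bar u_k)$ be the first pair of any optimal plan. This pair, written $(\bar z^*_{0|k},\bar u^*_{0|k})$ in \cite{source}, is passed to \eqref{eq:feedback}. The jump of the nominal state and the disturbance mismatch are
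\[
w_k^0:=\bar z_{k+1}-F(\bar z_k,\bar u_k),\qquad e_k:=w_k^0-w_k^s.
\]

\begin{assumption}\label{as:terminal}
There is a matrix $\bar K$ such that, for all $z\in\mathbb Z_T$ and with $G(z):=\mathcal A(r^u)+\mathcal B(z)\bar K$,
\begin{gather*}
r^u+\bar K(z-r^z)\in\bar{\mathbb U},\qquad r^z+G(z)(z-r^z)\in\mathbb Z_T,\\
G(z)^\top PG(z)-P\preceq-Q-\bar K^\top R\bar K.
\end{gather*}
\end{assumption}

\begin{remark}[Relation to the printed hypotheses]\label{rem:hypotheses}
Three points differ from the text of \cite{source}. On each of them, the later paper \cite{followup} makes the corresponding assumption.
\begin{enumerate}
\item[(a)] The text allows $Q\succeq0$, while its proof needs $\lambda_{\min}(Q)>0$. Example~\ref{ex:Q} refutes the printed version.
\item[(b)] Its terminal conditions have $A$ in place of $\mathcal A(r^u)$. The two agree for linear models and for $r^u=0$. Its proof uses the resulting matrix to propagate $z-r^z$, which is the role of $G(z)$. Example~\ref{ex:terminal} refutes the printed version.
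\item[(c)] It prints $M^{1/2}$ in \eqref{eq:cj}, while the result it invokes \cite[Prop.~5]{sasfi2023} has $M^{-1/2}$, and it does not state $c_j>0$. The $c_j$ serve only to keep $(\gamma_k,v_k)$ in $\mathbb Z\times\mathbb U$. If this containment is taken for granted, as in the proof of \cite[Thm.~1]{source}, our proofs work for any $c_j\ge0$.
\end{enumerate}
The other conventions are those of \cite{source} and its proofs. There, $\mathbb W$ is a ball with zero in its interior, $\mathbb X$ is compact, and the scheduling sequence equals the predicted states. Compactness of $\mathbb U$ is a standing assumption of \cite{mayne2000}, from which \cite{source} takes its upper bound on the cost.
\end{remark}

\begin{theorem}[Constraint satisfaction]\label{thm:tube}
Let Assumption~\ref{as:rccm} hold. Let $(\bar z_k,\bar u_k)_{k\in\mathbb N}$ be any sequence in $\bar{\mathbb Z}\times\bar{\mathbb U}$ with $\bar z_0=z_0$ and all $w_k^0\in\mathbb W$. Then, under the feedback \eqref{eq:feedback}, for all $k\in\mathbb N$,
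\begin{equation}\label{eq:tube}
(z_k,u_k)\in\mathbb Z\times\mathbb U,\qquad
\|z_k-\bar z_k\|\le\sqrt{\frac{\nu}{\alpha\alpha_1}}\;\bar e_k.
\end{equation}
\end{theorem}
\begin{proof}
We show by induction that $\bar e_k\le2\bar w$ and $d_k^2\le(\nu/\alpha)\bar e_k^2$, and obtain \eqref{eq:tube} on the way. Both bounds hold for $k=0$, since $d_0=0$. Suppose that they hold at time $k$. Then $d_k<\delta_{\max}$, because $1-\sqrt{1-\alpha}<\sqrt\alpha$.

Along the path $(\gamma_k(s),v_k(s))$, each $h_j$ starts at or below $-c_j\delta_{\max}$. Until one of them first reaches zero, the path lies in $\mathbb Z\times\mathbb U$, where \eqref{eq:cj} bounds the derivative of $h_j$ in $s$ by $c_jd_k<c_j\delta_{\max}$. So none reaches zero for $s\le1$, and the whole path lies in $\mathbb Z\times\mathbb U$. In particular, $(z_k,u_k)\in\mathbb Z\times\mathbb U$ and
\[
\|z_k-\bar z_k\|\le\int_0^1\|\gamma_k'(s)\|\,ds\le d_k/\sqrt{\alpha_1},
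\]
which gives \eqref{eq:tube}. Moreover, $w_k^s\in\mathbb W$, so $\bar e_{k+1}\le2\bar w$.

The path
\[
p(s):=F(\gamma_k(s),v_k(s))+(1-s)w_k^0+sw_k^s
\]
joins $\bar z_{k+1}$ to $z_{k+1}$, and $p'=A_{\rm cl}\gamma_k'-e_k$. As $\mathbb W$ is convex, \eqref{eq:diss} applies at every $s$ and yields
\[
\|p'(s)\|_{M(p(s))}^2\le(1-\alpha)d_k^2+\nu\|e_k\|^2\le\frac{\nu}{\alpha}\,\bar e_{k+1}^2.
\]
Since $d_{k+1}$ is at most the length of $p$, the induction is complete.
\end{proof}

\subsection{Recursive feasibility and stability analysis}
Since $Q,R\succ0$ and $F$ is continuous with $F(r^z,r^u)=r^z$, we can fix $\eta>0$ such that
\begin{equation}\label{eq:eta}
\ell(z,u)<\eta\quad\Longrightarrow\quad\|F(z,u)-r^z\|\le\bar w.
\end{equation}

\begin{theorem}[Recursive feasibility with a fixed decrement]\label{thm:feas}
Let Assumption~\ref{as:terminal} hold. If Problem~\ref{prob:mpc} is feasible at time $k$, then it is feasible at time $k+1$, and
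\begin{equation}\label{eq:decrement}
V_{k+1}\le\max\{V_k-\eta,0\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $z\in\mathbb Z_T$ and $u:=r^u+\bar K(z-r^z)$. By bilinearity,
\begin{align*}
F(z,u)-r^z&=\mathcal A(r^u)(z-r^z)+\mathcal B(z)(u-r^u)\\
&=G(z)(z-r^z).
\end{align*}
Assumption~\ref{as:terminal} thus gives $u\in\bar{\mathbb U}$, $F(z,u)\in\mathbb Z_T$ and $\ell(z,u)+\ell_N(F(z,u))\le\ell_N(z)$. So every plan can be lengthened without raising its cost. Consequently:
\begin{itemize}
\item[($*$)] Any plan of length at most $N$ that satisfies \eqref{eq:init} proves feasibility, and its cost bounds the optimal cost from above.
\end{itemize}
We apply ($*$) at time $k+1$. If $\ell(\bar z_k,\bar u_k)\ge\eta$, take the optimal plan of time $k$ without its first pair. It starts at $F(\bar z_k,\bar u_k)$ and costs at most $V_k-\eta$. If $\ell(\bar z_k,\bar u_k)<\eta$, take the plan $r^z$ of length zero. It satisfies \eqref{eq:init} by \eqref{eq:eta} and costs zero.
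\end{proof}

Let $\mathbb X_0$ be the set of $x_0\in\mathbb X$ for which Problem~\ref{prob:mpc} is feasible at time $0$. As in \cite{source,jiang2001}, the closed loop is called ISS in $\mathbb X_0$ with respect to $e$ if there are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K_\infty$ such that $\|x_k-r^x\|\le\beta(\|x_0-r^x\|,k)+\sigma(\bar e_k)$ for all $x_0\in\mathbb X_0$ and $k\in\mathbb N$.

\begin{theorem}[Input-to-state stability]\label{thm:iss}
In the setting above, with $\mathbb X$ and $\mathbb U$ compact, $\bar w>0$ and $Q\succ0$, let Assumptions~\ref{as:rccm} and~\ref{as:terminal} hold. There are an integer $T\ge1$ and a constant $C\ge1$ such that, for every $x_0\in\mathbb X_0$ and every choice of minimizers:
\begin{enumerate}
\item[(i)] $\bar z_k=r^z$ for all $k\ge T$;
\item[(ii)] for all $k\in\mathbb N$, we have $(z_k,u_k)\in\mathbb Z\times\mathbb U$ and
\begin{equation}\label{eq:iss}
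\|x_k-r^x\|\le C\,\mathbf 1_{k<T}\|x_0-r^x\|+\sqrt{\frac{\nu}{\alpha\alpha_1}}\;\bar e_k.
\end{equation}
\end{enumerate}
In particular, the closed loop is ISS in $\mathbb X_0$ with respect to $e$, with $\beta(s,k)=C2^{T-k}s$ and a linear gain.
\end{theorem}
\begin{proof}
Let $q:=\lambda_{\min}(Q)$. By Theorem~\ref{thm:feas}, Problem~\ref{prob:mpc} is always feasible and
\begin{equation}\label{eq:count}
q\|\bar z_k-r^z\|^2\le V_k\le\max\{V_0-k\eta,0\}.
\end{equation}
The cost at time $0$ is a continuous function of $x_0$ and the $N$ inputs, which lie in the compact set $\mathbb X\times\mathbb U^N$. So $V_0\le T\eta$ for an integer $T\ge1$ independent of $x_0$. Now \eqref{eq:count} gives (i), and also $\|\bar z_k-r^z\|\le D:=\sqrt{T\eta/q}$ for all $k$.

By continuity of $\bar\phi$, there is $\varepsilon>0$ such that $\|x_0-r^x\|<\varepsilon$ implies $z_0\in\mathbb Z_T$ and $\ell_N(z_0)\le\eta$. For such $x_0$, applying ($*$) to the plan $z_0$ of length zero gives $V_0\le\eta$, so $\bar z_k=r^z$ for all $k\ge1$. For all other $x_0$, we have $D\le(D/\varepsilon)\|x_0-r^x\|$. In both cases, with $C:=\max\{1,D/\varepsilon\}$,
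\[
\|\bar z_k-r^z\|\le C\,\mathbf 1_{k<T}\|x_0-r^x\|,\qquad k\ge1.
\]
Theorem~\ref{thm:tube} applies because of \eqref{eq:init}. It gives constraint satisfaction and, through
\[
\|x_k-r^x\|\le\|z_k-r^z\|\le\|\bar z_k-r^z\|+\|z_k-\bar z_k\|,
\]
it gives \eqref{eq:iss} for $k\ge1$. For $k=0$, \eqref{eq:iss} holds since $C\ge1$.
\end{proof}

\begin{remark}[Comparison with the original conclusions]
Theorems~\ref{thm:feas} and~\ref{thm:iss} contain the conclusions of \cite[Thms.~3 and~4]{source}. The gain in \eqref{eq:iss} has $\sqrt\alpha$ in the denominator where \cite{source} has the smaller number $1-\sqrt{1-\alpha}$. Constraint satisfaction along an arbitrary feasible plan \cite[Thm.~2]{source} is also covered: apply Theorem~\ref{thm:tube} to the nominal pairs before time $k$, followed by that plan, lengthened indefinitely. Like the theorems of \cite{source}, these results concern exact minimizers and geodesics. They do not cover the optional penalty on $\zeta_0-z_k$ used in its simulations.
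\end{remark}

\begin{remark}[Behavior after time $T$]
For $k\ge T$ we have $V_k=0$, so $(\bar z_k,\bar u_k)=(r^z,r^u)$ and $w_k^0=0$. From then on, the controller is the contraction feedback \eqref{eq:feedback} about the reference, and $e_k=-w_k^s$ consists of the modeling error alone.
\end{remark}

\section{Examples}
\label{sec:examples}
The following examples satisfy the printed hypotheses of \cite[Thm.~4]{source}, yet $\bar z_k$ does not converge to $r^z$. In both, the plant is scalar and equal to the model, $\bar\phi(x)=x$, $\mathbb X=\mathbb Z$, and the $h_j$ are affine with slopes $\pm1$. We take
\[
N=R=M=1,\quad\alpha=\tfrac12,\quad\nu=2,\quad\bar w=10^{-4}.
\]
Then \eqref{eq:lmi} reduces to $|A_{\rm cl}|\le1/2$, we have $\delta_{\max}<10^{-3}$, and the exponent of $M$ in \eqref{eq:cj} is immaterial. To have $n_z>n_x$, append an observable that is identically zero, with zero dynamics and gains, unit weights, constraint interval $[-1,1]$ and terminal interval $[-\frac12,\frac12]$. Optimal plans keep this coordinate at zero.

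\begin{example}[Semidefinite state weight]\label{ex:Q}
Let $F(z,u)=u$, $r^z=r^u=0$, $\mathbb Z=\mathbb U=[-1,1]$, $\mathbb Z_T=[-\frac12,\frac12]$, $K=\frac12$, $\bar K=0$, $P=1$ and $Q=0$. Assumptions~\ref{as:rccm} and~\ref{as:terminal} hold. Start at $x_0=0$. At each $k\ge1$, select the plan with $\zeta_0=\bar w$ and $\mu_0=0$. It is feasible and costs zero, so it is optimal. With these minimizers, $\bar z_k=\bar w$ for all $k\ge1$.
\end{example}

\begin{example}[Terminal conditions with $A$ in place of $\mathcal A(r^u)$]\label{ex:terminal}
Let $F(z,u)=(5z-1)u/4$ and $r^z=r^u=1$, so that $A=0$ and $\mathcal A(r^u)=5/4$. With $\xi:=z-1$ and $b:=\mathcal B(z)=1+5\xi/4$,
\[
F(z,u)-1=5\xi/4+b(u-1).
\]
Take $\mathbb Z=\mathbb U=[0.9,1.1]$ and $K=-5/4$. Then $|A_{\rm cl}|=\frac54|u-b|<\frac12$, so Assumption~\ref{as:rccm} holds. With the smallest admissible $c_j$, both tightened sets contain $[0.95,1.05]$.

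Take $\mathbb Z_T=[0.99,1.01]$, $\bar K=-1/3$, $P=1/7$ and $Q=1/100$. For $|\xi|\le0.011$ we have $b\ge0.98$ and $b^2\le1.03$. The printed terminal conditions hold, since the terminal input is admissible, $|A+b\bar K|=b/3<1$, and
\[
\tfrac17\big(\tfrac{b^2}{9}-1\big)<-\tfrac18<-\tfrac1{100}-\tfrac19.
\]
The gain $\bar K$ also stabilizes the model on $\mathbb Z_T$, as $5/4-b/3\in(0,1)$.

Suppose that $\xi=\bar z_k-1\in[0.005,0.011]$. By optimality, $y:=F(\bar z_k,\bar u_k)-1$ minimizes $(y-5\xi/4)^2/b^2+y^2/7$ over $|y|\le0.01$. The input constraint is inactive, since every such $y$ corresponds to $|u-1|<0.025$. Hence
\[
y=\min\Big\{0.01,\ \frac{5\xi/4}{1+b^2/7}\Big\}\in[0.0054,0.01].
\]
The next problem is feasible, and \eqref{eq:init} gives $\bar z_{k+1}-1\in[0.005,0.011]$. Starting from $x_0=1.005$, the nominal state therefore stays at least $0.005$ away from $r^z$, for every choice of minimizers.
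\end{example}

\section{Conclusion}
\label{sec:conclusion}
Under the hypotheses discussed in Remark~\ref{rem:hypotheses}, the guarantees of the tube MPC scheme of \cite{source} follow from one induction on the length of the feedback path and from the decrement \eqref{eq:decrement}. The decrement replaces the Lyapunov comparison argument and shows that the nominal state reaches the reference in a bounded number of steps. It relies on the optimizer being free to move the nominal state within a full ball at no cost. Schemes that penalize this move or restrict it to a curve, such as \cite{followup}, need a different argument.

\end{document}
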